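# A Short Proof of Asymptotic Optimality for Graph-Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bernoulli bandits with several users whose mean rewards are close in a known metric. For this problem, Saber, Ménard and Maillard (2020) introduced the strategy IMED-GS\*, which chooses the users, and the strategy IMED-GS₂\*, for which the users are imposed. Their main theorem states that both are consistent and match the asymptotic lower bound on the regret. We give a short, self-contained analysis. A single integrable random variable controls all the deviations of the rewards, the rest of the argument is deterministic, and Fatou's lemma gives the regret. This proves the optimality of IMED-GS\*, unchanged, and the consistency of both strategies away from a frontier set. The other two assertions of the theorem, consistency on the frontier and optimality of IMED-GS₂\*, are false as printed, and we give counterexamples. We then modify IMED-GS₂\* and obtain the announced regret bound from the same lemmas.

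## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly samples one of several unknown distributions in order to collect large rewards. Here there are a finite set of arms $\mathcal A$, a finite set of users $\mathcal B$, and a configuration $\nu$ of Bernoulli distributions with means $\mu_{a,b}\in(0,1)$. In round $t$ the learner pulls an arm $a_t$ for a user $b_t$ and observes a reward $X_t$ with mean $\mu_{a_t,b_t}$. Its regret is
$$R(\nu,T)=\mathbb E_\nu\Big[\sum_{t=1}^T\big(\max_{a}\mu_{a,b_t}-X_t\big)\Big].$$

**Unstructured bandits.** With a single user, the best achievable logarithmic regret was identified by Lai and Robbins (1985). The Indexed Minimum Empirical Divergence (IMED) strategy of Honda and Takemura (2015) attains it.

**Structured configurations.** When the means constrain one another, the optimal constant is the value of an optimization problem (Graves and Lai, 1997). It can be attained by tracking an estimate of the solution (Lattimore and Szepesvári, 2017; Combes et al., 2017; Hao et al., 2020). Structured versions of IMED are studied in Saber (2022). Saber et al. (2021) give a concise analysis of the unimodal version, which has no optimization problem to track.

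**Graph-structure.** Saber, Ménard and Maillard (2020), hereafter SMM, assume known bounds on the differences between users, and combine IMED indexes with tracking. To our knowledge, theirs is the only proof of their main result (Theorem 11). It splits the rounds into several random sets and bounds their expected sizes, using a concentration lemma of Combes and Proutiere (2014) and a large-deviation lemma of Honda and Takemura (2015). It then goes through Pareto-optimality, the divergence of all counts, a continuity lemma of Magureanu et al. (2014), and the lower bound itself. The case of imposed users is only outlined.

**Goal.** We look for a proof that avoids these intermediate results and treats both scenarios in full.

**Outline and contributions.** Section 2 recalls the lower bound. Section 3 describes the strategies and states Theorem 4, together with Proposition 5, which shows why the original statement must be amended. Appendix B contains four short lemmas valid for any strategy. Appendices C and D deduce the theorem in the two scenarios. Appendix E contains the counterexamples and is not needed for the theorem.

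### 1.1 Setting

In the *controlled scenario* the learner chooses both $a_t$ and $b_t$. In the *uncontrolled scenario* the sequence $(b_t)$ is deterministic, and $b_t$ is revealed before $a_t$ is chosen. Let $N_{a,b}(t)$ be the number of pulls of $(a,b)$ in the first $t$ rounds, and let $N_b(t)=\sum_aN_{a,b}(t)$.

**Definition 1 (Log-frequencies).** The users have log-frequencies $\beta$ if, almost surely, $\log N_b(T)/\log T\to\beta_b$ for all $b$.

In the uncontrolled scenario we assume only this, with an unknown $\beta\in(0,1]^{\mathcal B}$. It is implied by the assumption $N_b(T)=\Theta(T^{\beta_b})$ of SMM. In the controlled scenario we take $\beta=1_{\mathcal B}$.

### 1.2 Graph Structure

The learner knows a metric $\omega$ on $\mathcal B$. Let $\overline{\mathcal D}_\omega$ be the set of configurations such that
$$|\mu_{a,b}-\mu_{a,b'}|\le\omega_{b,b'}\qquad\text{for all }a,b,b'.\tag{1}$$
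Write $\mu_b^\star=\max_a\mu_{a,b}$. Let $\mathcal D_\omega\subset\overline{\mathcal D}_\omega$ be the set of configurations off the *frontier*, meaning that
$$\mu_{a,b'}\ne\mu_b^\star-\omega_{b,b'}\quad\text{whenever $b'\neq b$ and $a$ is not the only optimal arm of $b$.}\tag{2}$$
Condition (2) applies in particular to every sub-optimal arm of $b$. SMM write it for all $a,b,b'$, but it always fails when $b'=b$ and $a$ is optimal. Once that trivial case is excepted, their set is contained in ours.

### 1.3 Notations

Couples are written $x=(a,b)\in\mathcal X=\mathcal A\times\mathcal B$. The gap of a couple is $\Delta_{a,b}=\mu_b^\star-\mu_{a,b}$, and $\mathcal O^\star$ is the set of optimal couples, those with zero gap. We write $\mathrm{kl}(p|q)$ for the Bernoulli Kullback–Leibler divergence. We set $\mathrm{kl}^+(p|q)=\mathrm{kl}(p|q)$ if $p<q$, and $\mathrm{kl}^+(p|q)=0$ otherwise.

## 2. Regret Lower Bound

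**Definition 2 (Consistent strategy).** A strategy is consistent on a set of configurations if $\mathbb E_\nu[N_{a,b}(T)/N_b(T)^\alpha]\to0$ for every $\nu$ in the set, every $(a,b)\notin\mathcal O^\star$ and every $\alpha>0$.

Put $K^a_{b,b'}=\mathrm{kl}^+(\mu_{a,b'}\,|\,\mu_b^\star-\omega_{b,b'})$. The lower bound of SMM (Corollary 8) states that, for consistent strategies, $\liminf_T R(\nu,T)/\log T$ is at least
$$C^\star_\omega(\beta,\nu)=\min\Big\{\sum_x\Delta_xn_x:\ n\in\mathbb R_+^{\mathcal X},\ \ \sum_{b'}K^a_{b,b'}\,n_{a,b'}\ge\beta_b\ \text{ for all }(a,b)\notin\mathcal O^\star\Big\}.\tag{3}$$
This bound explains the word "optimal", but our proofs do not use it.

If $(a,b')$ is optimal, then (1) gives $\mu_{a,b'}=\mu^\star_{b'}\ge\mu_b^\star-\omega_{b,b'}$, so $K^a_{b,b'}=0$. The coordinates in $\mathcal O^\star$ therefore play no role in (3), and we set them to zero.

**Definition 3 (Non-peculiar configuration).** A configuration $\nu\in\mathcal D_\omega$ is non-peculiar if every user has exactly one optimal arm and (3) has exactly one solution, denoted by $n^\nu$.

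## 3. IMED Type Strategies for Graph-Structured Bandits

Let $\hat\mu_x(t)$ be the empirical mean of $x$ after $t$ rounds, with $\hat\mu_x(t)=0$ if $N_x(t)=0$. We omit $t$ when it is clear. Put $\hat\mu_b^\star=\max_a\hat\mu_{a,b}$ and $\hat\Delta_{a,b}=\hat\mu_b^\star-\hat\mu_{a,b}$. We call $(a,b)$ a *leader* of user $b$ if $\hat\Delta_{a,b}=0$. Let
$$\hat{\mathcal B}_{a,b}=\{b':\ N_{a,b'}>0,\ \hat\mu_{a,b'}<\hat\mu_b^\star-\omega_{b,b'}\}.$$
Set $\hat K^a_{b,b'}=\mathrm{kl}(\hat\mu_{a,b'}|\hat\mu_b^\star-\omega_{b,b'})$ for $b'\in\hat{\mathcal B}_{a,b}$, and $\hat K^a_{b,b'}=0$ otherwise. With $\log0=-\infty$, the index of SMM is
$$I_{a,b}=\begin{cases}\log N_{a,b}&\text{if $(a,b)$ is a leader,}\\[2pt] \sum_{b'\in\hat{\mathcal B}_{a,b}}\big(N_{a,b'}\hat K^a_{b,b'}+\log N_{a,b'}\big)&\text{otherwise.}\end{cases}\tag{4}$$
We write $M_b=\min_aI_{a,b}$ and $M=\min_bM_b$. We also set $S_{a,b}=\{b\}$ if $(a,b)$ is a leader, and $S_{a,b}=\hat{\mathcal B}_{a,b}\cup\{b\}$ otherwise.

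The *empirical program* is (3) with $\hat\Delta,\hat K,\hat\beta$ in place of $\Delta,K,\beta$. It has one constraint for each non-leader $(a,b)$ with $\hat{\mathcal B}_{a,b}\ne\emptyset$. Here $\hat\beta_b=1$ in the controlled scenario, and $\hat\beta_b(t)=\log N_b(t)/\log t$ in the uncontrolled one. Let $n^{\mathrm{opt}}(t)$ be a solution. If some coefficient is infinite or undefined, $n^{\mathrm{opt}}(t)$ may be any non-negative vector.

The first pull and all tie-breaking are arbitrary. The pull "at time $t$" is $x_{t+1}=(a_{t+1},b_{t+1})$.

### 3.1 The controlled scenario

> **IMED-GS\*** (SMM, Algorithm 2). At time $t$, select a couple $(\underline a,\underline b)$ with index $M(t)$. If it is a leader, pull it. Otherwise *explore* arm $\underline a$, by pulling it for a user $b$ chosen as follows.
>
> - *Forced round.* If this is exploration number $1,2,4,8,\dots$ of arm $\underline a$, take $b\in\mathcal B$ minimizing $N_{\underline a,b}(t)$.
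> - *Tracking round.* Otherwise, take $b\in S_{\underline a,\underline b}(t)$ maximizing $n^{\mathrm{opt}}_{\underline a,b}(t)M(t)-N_{\underline a,b}(t)$.

### 3.2 The uncontrolled scenario

The next strategy uses the normalized indexes $\tilde I_{a,b}=I_{a,b}/\hat\beta_b$, which may be given arbitrary values until every user has come twice. Each user $b$ has two registers $\mathrm{FE}(b)$ and $\mathrm E(b)$. They are initially empty and hold at most one arm each.

> **IMED-GS₂\*** (SMM, Algorithm 4). At time $t$, let $b=b_{t+1}$ and let $\bar a$ minimize $\tilde I_{\cdot,b}(t)$. If $(\bar a,b)$ is a leader, pull it. Otherwise:
>
> 1. Select $(\underline a,\underline b)$ minimizing $\tilde I(t)$ over $\mathcal X$. If it is not a leader, count one exploration of $\underline a$, choose a user $b'$ by the forced or the tracking rule above, and write $\underline a$ in $\mathrm{FE}(b')$ or $\mathrm E(b')$ respectively.
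> 2. Pull the arm in the first non-empty register among $\mathrm{FE}(b),\mathrm E(b)$, and empty that register. If both are empty, pull $\bar a$.

Under this strategy a user explores only when its own indexes ask for it. Yet the solution of (3) may require a user to keep exploring for the benefit of another. Our modification serves the postponed exploration before looking at the indexes, and counts it separately.

> **IMED-GS₂†.** Start with $c=1$ and $P_x=r_x=0$ for all $x$. At time $t$, let $b=b_{t+1}$.
>
> 1. If $P_{a,b}<r_{a,b}\log t+\log c$ for some $a$, pull such an arm and add one to $P_{a,b}$ (*planned pull*). Otherwise pull an arm minimizing $I_{\cdot,b}(t)$ (*index pull*).
> 2. Unless this was an index pull of a leader, add one to $c$, set $r_x=0$ for the leaders, and set $r_x=\min\{n^{\mathrm{opt}}_x(t),\ \min_yN_y(t),\ \log t\}$ for the other couples.

Like the original, it has no tuning parameter, solves the program only when it explores, and drives forced exploration by a counter.

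### 3.3 Asymptotic optimality

**Theorem 4 (Asymptotic optimality).**

1. *IMED-GS\* and IMED-GS₂\* are consistent on $\mathcal D_\omega$, and IMED-GS₂† is consistent on $\overline{\mathcal D}_\omega$.*
2. *Under IMED-GS\*, the users have log-frequencies $1_{\mathcal B}$. If $\nu$ is non-peculiar, then $N_b(T)/T\to1/|\mathcal B|$ almost surely for all $b$, and*
$$\limsup_{T\to\infty}\frac{R(\nu,T)}{\log T}\le C^\star_\omega(1_{\mathcal B},\nu).$$
3. *Under IMED-GS₂†, if the users have log-frequencies $\beta\in(0,1]^{\mathcal B}$ and $\nu$ is non-peculiar, then*
$$\limsup_{T\to\infty}\frac{R(\nu,T)}{\log T}\le C^\star_\omega(\beta,\nu).$$

This differs from Theorem 11 of SMM in two places. They state part 3 for IMED-GS₂\*. They also define consistency on $\overline{\mathcal D}_\omega$, although their proof is written for $\mathcal D_\omega$ and assumes unique optimal arms, which part 1 does not. Neither printed claim holds.

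**Proposition 5 (Counterexamples).** *With two arms and two users:*

1. *There are a metric and a non-peculiar $\nu$ such that, for alternating users, IMED-GS₂\* satisfies $\liminf_TR(\nu,T)/\log T>1.84$, whereas $C^\star_\omega(1_{\mathcal B},\nu)<1.41$.*
2. *There is a metric for which IMED-GS\* is not consistent on $\overline{\mathcal D}_\omega$.*

We do not decide whether IMED-GS₂\* also fails to be consistent on the frontier.

**Discussion.** The proof rests on one random threshold $Z$, which depends on the rewards but not on the strategy. Whenever the smallest index of a user exceeds $\log Z$, the leaders of that user are optimal and well estimated. This yields a logarithmic bound on the counts that serves for all three strategies. Since $Z$ is integrable, the sharp constant only has to be found along almost every path, where no rate of convergence is needed.

Several ingredients come from earlier work and are proved again here.

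- Inequalities (6) and (8) are due to SMM. So is the index comparison in Lemma 7, which adapts an argument of Honda and Takemura (2015).
- The series defining $Z$ is a two-sided form of the one in Lemma 14 of Honda and Takemura (2015), and SMM also take products of such series. We bound it by the method of types (Cover and Thomas, 2006, Chapter 11) and a standard inequality for $\mathrm{kl}$ (Lattimore and Szepesvári, 2020, Chapter 10).
- Random thresholds with finite mean are used by Lattimore (2016). Pathwise analyses of index strategies appear in Cowan and Katehakis (2015) and Boone (2023).
- Capped tracking with an index strategy as a fallback appears in Hao et al. (2020).

## Appendix A. Notations and reminders

Fix $\nu\in\overline{\mathcal D}_\omega$. Take $\varepsilon>0$ such that $3\varepsilon$ is smaller than every $1-\mu_b^\star$ and every non-zero number $|\mu_b^\star-\omega_{b,b'}-\mu_{a,b'}|$. The case $b'=b$ shows that every positive gap exceeds $3\varepsilon$.

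We draw the rewards in advance, as independent i.i.d. sequences, one per couple. Let $\hat\mu_x^n$ be the mean of the first $n$ rewards of $x$. The symbols $O$ and $o$ refer to a fixed path, so their constants may be random. We use Pinsker's inequality $\mathrm{kl}(p|q)\ge2(p-q)^2$.

The terms of the sum in (4) are non-negative. A non-leader $(a,b)$ has $b\in\hat{\mathcal B}_{a,b}$ unless $N_{a,b}=0$, and every user has a leader. Hence
$$\log N_{a,b'}(t)\le I_{a,b}(t)\ \text{ for }b'\in S_{a,b}(t),\qquad M_b(t)\le\log N_b(t)\le\log t.\tag{5}$$

Finally, $R(\nu,T)=\sum_x\Delta_x\mathbb E[N_x(T)]$. By the reverse Fatou lemma, the regret bounds of Theorem 4 follow once we show, for every sub-optimal $x$, that
$$\mathbb E\Big[\sup_{T\ge3}\frac{N_x(T)}{\log T}\Big]<\infty\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{N_x(T)}{\log T}\le n^\nu_x\ \text{ almost surely.}\tag{$\ast$}$$

## Appendix B. Analysis common to all strategies

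### B.1 Concentration

Define
$$Z_x=1+\sum_{n\ge1}n\,e^{n\,\mathrm{kl}^+(\hat\mu_x^n|\mu_x-\varepsilon)}\,\mathbb 1\{|\hat\mu_x^n-\mu_x|>\varepsilon\},\qquad Z=\prod_{x\in\mathcal X}Z_x .$$

**Lemma 6 (Integrable threshold).** *We have $\mathbb E[Z]<\infty$, and $|\hat\mu_x^n-\mu_x|\le\varepsilon$ for all $x$ and all $n\ge Z$.*

*Proof.* If $|\hat\mu^n_x-\mu_x|>\varepsilon$, then $Z\ge Z_x>n$, which gives the second claim. For the first, write $\mu=\mu_x$. When $|p-\mu|>\varepsilon$,
$$\mathrm{kl}(p|\mu)-\mathrm{kl}^+(p|\mu-\varepsilon)\ge2\varepsilon^2 .$$
For $p>\mu+\varepsilon$ this is Pinsker's inequality. For $p<\mu-\varepsilon$ the left side equals $\int_{\mu-\varepsilon}^{\mu}\frac{q-p}{q(1-q)}\,dq\ge4\int_0^\varepsilon u\,du$.

The variable $\hat\mu_x^n$ takes $n+1$ values $p$. Each has probability $\mathbb P_\mu(\hat\mu^n_x=p)=e^{-n\,\mathrm{kl}(p|\mu)}\,\mathbb P_p(\hat\mu^n_x=p)\le e^{-n\,\mathrm{kl}(p|\mu)}$. Thus $\mathbb E[Z_x]\le1+\sum_nn(n+1)e^{-2n\varepsilon^2}<\infty$, and the $Z_x$ are independent. ∎

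### B.2 Reliable leaders

**Lemma 7 (Reliable leaders).** *If $M_b(t)>\log Z$, then $|\hat\mu_b^\star(t)-\mu_b^\star|\le\varepsilon$ and every leader of $b$ is optimal.*

*Proof.* Each leader of $b$ has more than $Z$ pulls, so its empirical mean is $\varepsilon$-accurate. In particular $\hat\mu_b^\star\le\mu_b^\star+\varepsilon$.

Suppose that $\hat\mu_b^\star<\mu_b^\star-\varepsilon$, and let $a$ be optimal for $b$. Then $\hat\mu_{a,b}$ is not $\varepsilon$-accurate, so $(a,b)$ is not a leader. By (1), every $b'\in\hat{\mathcal B}_{a,b}$ satisfies
$$\hat\mu_{a,b'}<\hat\mu_b^\star-\omega_{b,b'}<\mu_{a,b}-\omega_{b,b'}-\varepsilon\le\mu_{a,b'}-\varepsilon .$$
The term of $b'$ in (4) is therefore at most $\log Z_{a,b'}$. Summing gives $I_{a,b}\le\log Z$, a contradiction.

This proves the first claim. It follows that a leader has gap at most $2\varepsilon$, hence zero. ∎

### B.3 Empirical upper bounds

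Put $G(t)=Z+\log(t)/(2\varepsilon^2)$.

**Lemma 8 (Empirical upper bound).** *Let $I_{a,b}(t)=M_b(t)$ and $b'\in S_{a,b}(t)$. Assume that $\nu\in\mathcal D_\omega$ or that $b'=b$. Then $N_{a,b'}(t)\le G(t)$ in each of the following cases:*

- *(i) $(a,b')$ is sub-optimal;*
- *(ii) $(a,b)$ is not a leader and $b$ has exactly one optimal arm.*

*Proof.* Suppose that $N_{a,b'}>G(t)$. By (5), $M_b>\log Z$, so Lemma 7 applies. If $(a,b)$ is a leader, then $b'=b$ and $(a,b)$ is optimal, so neither case holds.

Otherwise another arm leads for $b$, and that arm is optimal. Moreover $b'\in\hat{\mathcal B}_{a,b}$, so Pinsker's inequality and (5) give
$$2N_{a,b'}\,(\hat\mu_b^\star-\omega_{b,b'}-\hat\mu_{a,b'})^2\le I_{a,b}\le\log t .$$
The quantity in parentheses is thus at most $\varepsilon$ in absolute value. Both of its empirical means are $\varepsilon$-accurate, so $|\mu_b^\star-\omega_{b,b'}-\mu_{a,b'}|\le3\varepsilon$. By the choice of $\varepsilon$, this number is zero.

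Then $b'=b$, by (2) or by assumption, and $a$ is a second optimal arm of $b$. Again neither case holds. ∎

### B.4 Continuity of the linear program

**Lemma 9 (Continuity).** *Let $\nu$ be non-peculiar and fix an arm $a$. Consider a path on which the leaders are eventually the optimal couples and, for every $b$,*
$$\hat\beta_b\to\beta_b,\qquad\hat\mu_b^\star\to\mu_b^\star,\qquad\hat\mu_{a,b}\to\mu_{a,b}.$$
*Then $\hat K^a\to K^a$, and $n^{\mathrm{opt}}_{a,b}(t)\to n^\nu_{a,b}$ for every sub-optimal $(a,b)$.*

*Proof.* Eventually all $N_{a,b}$ are positive, since $\mu_{a,b}>0$. All coefficients are eventually finite, since $\mu_b^\star<1$. The continuity of $\mathrm{kl}^+$ gives $\hat K^a\to K^a$.

Both programs split over the arms, and we consider their parts for arm $a$. If $(a,b)$ is sub-optimal and $(a,b')$ is optimal, then (1) and (2) give $\mu_{a,b'}>\mu_b^\star-\omega_{b,b'}$, so eventually $\hat K^a_{b,b'}=0$. From some time on, the variables and constraints of both programs are thus indexed by the sub-optimal couples.

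For each $\eta>0$, the vector $(1+\eta)n^\nu$ is eventually feasible for the empirical program. The upper limit of the empirical value is therefore at most the true value. The costs converge to positive limits, so the empirical solutions are bounded. Each of their limit points is feasible and optimal for the true program, and so equals $n^\nu$. ∎

## Appendix C. IMED-GS\*: Proof of Theorem 4

### C.1 Log-frequencies and consistency

At every time $t$, the pulled couple satisfies
$$\log N_{x_{t+1}}(t)\le M(t).\tag{6}$$
Outside forced rounds this is (5). In a forced round it follows from (5) and $N_{x_{t+1}}\le N_{\underline a,\underline b}$.

By (5) and (6), $N_x(T)\le N_b(T)+1$ for every couple $x$ and every user $b$. Summing over $x$ gives $N_b(T)\ge T/|\mathcal X|-1$, so the log-frequencies are $1_{\mathcal B}$.

Let $\nu\in\mathcal D_\omega$ and let $x$ be sub-optimal. By Lemma 8(i), outside forced rounds $x$ is pulled only when $N_x(t)\le G(t)$. Its arm has at most $1+\log_2T$ forced rounds. Hence
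$$N_x(T)\le G(T)+2+\log_2T.\tag{7}$$
Since $\mathbb E[Z]<\infty$, this proves consistency and the first half of $(\ast)$.

From now on $\nu$ is non-peculiar. Apply (7) to the sub-optimal couples of a user $b'$, and $N_x\le N_b+1$ to its optimal couple. This gives $N_{b'}(T)\le N_b(T)+O(\log T)$ for all $b,b'$, so $N_b(T)/T\to1/|\mathcal B|$.

### C.2 Asymptotic upper bounds

*Forced rounds.* By Lemma 8(ii), there are at most $|\mathcal X|(G(T)+1)$ tracking rounds up to $T$. Among $m\ge1$ explorations of an arm, at most $1+\log_2m$ are forced. Hence there are $O(\log T)$ explorations and $O(\log\log T)$ forced rounds.

*Rounds without exploration.* A couple is pulled at most $z+1$ times while its count is at most $z$, so (6) implies $M(t)\to\infty$. Apply Lemma 7 along a sequence of values of $\varepsilon$ tending to zero. Almost surely, $\hat\mu_b^\star\to\mu_b^\star$ for all $b$, and the leaders are eventually the optimal couples. Only finitely many rounds without exploration therefore pull a sub-optimal couple.

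*Tracking rounds.* Consider a tracking round in which the coefficients are finite and $N_{\underline a,\underline b}>0$. Then $S_{\underline a,\underline b}=\hat{\mathcal B}_{\underline a,\underline b}$ and $M\ge0$. The constraint of $(\underline a,\underline b)$ and (4) give
$$\sum_{b\in S_{\underline a,\underline b}}\hat K^{\underline a}_{\underline b,b}\,\big(n^{\mathrm{opt}}_{\underline a,b}M-N_{\underline a,b}\big)\ge M-I_{\underline a,\underline b}=0 .$$
The weights are positive, so the largest of the differences is non-negative. Since $M\le\log t$,
$$N_{x_{t+1}}(t)\le n^{\mathrm{opt}}_{x_{t+1}}(t)\log t.\tag{8}$$

Now let $x=(a,b)$ be sub-optimal. If $a$ is explored finitely often, then $N_x$ is bounded. Otherwise $a$ has infinitely many forced rounds, so $\min_{b'}N_{a,b'}\to\infty$. By the law of large numbers, Lemma 9 applies and $n^{\mathrm{opt}}_x(t)\to n^\nu_x$. Adding up the three kinds of rounds, we get for every $\eta>0$
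$$N_x(T)\le(n^\nu_x+\eta)\log T+O(\log\log T).$$
This proves the second half of $(\ast)$. ∎

## Appendix D. Uncontrolled scenario: Proof of Theorem 4

Here $N_b(T)$ is deterministic and eventually exceeds $T^{\beta_b/2}$. For consistency, it suffices to bound $\mathbb E[N_x(T)]$ by a polynomial in $\log T$ for each sub-optimal $x$.

### D.1 IMED-GS₂\* is consistent

Let $\nu\in\mathcal D_\omega$, and let $t_0$ be a time by which every user has come twice. After $t_0$, normalization preserves the order of the indexes of each user. Both couples selected by the strategy thus have minimal index for their user.

Fix $T$ and a sub-optimal $x=(a,b)$. Once $N_x>t_0+G(T)$, and until time $T$, Lemma 8(i) prevents $a$ from being chosen as $\bar a$ for $b$ and from being written in $\mathrm E(b)$. The couple can then receive one more pull from $\mathrm E(b)$, and at most $1+\log_2T$ from $\mathrm{FE}(b)$. Hence
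$$N_x(T)\le t_0+G(T)+3+\log_2T,\tag{9}$$
which proves consistency.

### D.2 IMED-GS₂† is consistent

Let $P_x(t),r_x(t),c(t)$ be the values after $t$ rounds. Put $Q_x(t)=r_x(t)\log t+\log c(t)$ and $V_x=N_x-P_x$. Since $r_x(t)\le\log t$ and $c(t)\le t$,
$$P_x(T)\le1+\max_{t\le T}Q_x(t)\le1+\log T+\log^2T.\tag{10}$$
For sub-optimal $x$, Lemma 8(i) with $b'=b$ gives $V_x(T)\le G(T)+1$. This proves consistency on $\overline{\mathcal D}_\omega$.

### D.3 IMED-GS₂† is asymptotically optimal

Let $\nu$ be non-peculiar.

*Domination.* Suppose that $\min_yN_y(t)\ge Z$. Then all empirical means are $\varepsilon$-accurate and all coefficients are finite. Each non-leader has $\hat\Delta_{a,b}\ge\varepsilon$ and $\hat K^a_{b,b}\ge2\varepsilon^2$. The constant vector $1/(2\varepsilon^2)$ is therefore feasible, so $n^{\mathrm{opt}}_x\le|\mathcal X|/(2\varepsilon^3)$ for every non-leader $x$.

The update also caps $r_x$ by $\min_yN_y$, so $r_x\le Z+|\mathcal X|/(2\varepsilon^3)$ at all times. Together with (10) and the bound on $V_x$, this proves the first half of $(\ast)$.

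*Planned pulls.* If $c$ stays bounded, then eventually every pull is an index pull of a leader. By Lemma 7, such a pull can be sub-optimal only while the count of the couple is at most $Z$. The sub-optimal counts are then bounded, so we may assume that $c\to\infty$.

Fix $\eta\in(0,1)$. User $b$ is served $t^{\beta_b+o(1)}$ times at times $s\in[t^{1-\eta},t)$. For large $t$ this exceeds the number of planned pulls allowed by (10). One of these pulls is thus an index pull, and at that time $P_{a,b}\ge Q_{a,b}$ for all $a$. Consequently, for every $x$ and all large $t$,
$$P_x(t)\ge\min_{t^{1-\eta}\le s<t}Q_x(s).\tag{11}$$
Since $Q_x\ge\log c\to\infty$, all counts diverge, and almost surely all empirical means converge. The rates are updated infinitely often, so Lemma 9 gives $r\to n^\nu$.

By (10) and Lemma 8(ii), $c(t)=O(\log^2t)$. Hence $Q_x(t)/\log t\to n^\nu_x$. As $\eta$ is arbitrary, (10) and (11) yield $P_x(t)/\log t\to n^\nu_x$.

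*Index pulls.* Suppose that a sub-optimal couple $(a,b)$ receives an index pull at a large time $t$. It is not a leader. By (4), (5) and the feasibility of $n^\nu$,
$$\log N_b(t)\ \ge\ I_{a,b}(t)\ \ge\ \sum_{b'}\hat K^a_{b,b'}P_{a,b'}(t)+\hat K^a_{b,b}V_{a,b}(t)\ \ge\ (\beta_b-o(1))\log t+\hat K^a_{b,b}V_{a,b}(t).$$
The left side is $(\beta_b+o(1))\log t$, and $\hat K^a_{b,b}\to K^a_{b,b}>0$. Hence $V_{a,b}(T)=o(\log T)$ and $N_{a,b}(T)/\log T\to n^\nu_{a,b}$. This proves the second half of $(\ast)$ and completes the proof of Theorem 4. ∎

## Appendix E. Counterexamples: Proof of Proposition 5

### E.1 IMED-GS₂\* is not asymptotically optimal

Let the two users alternate, and take
$$\omega_{1,2}=0.45,\qquad(\mu_{1,1},\mu_{2,1})=(0.55,\,0.45),\qquad(\mu_{1,2},\mu_{2,2})=(0.11,\,0.01).$$
Conditions (1) and (2) hold, and arm 2 has gap $0.1$ for both users. Writing $K_{bb'}$ for the coefficients of arm 2, we have $K_{21}=0$ and
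$$K_{11}=\mathrm{kl}(0.45|0.55)\approx0.02007,\quad K_{12}=\mathrm{kl}(0.01|0.10)\approx0.07133,\quad K_{22}=\mathrm{kl}(0.01|0.11)\approx0.08144 .$$
Since $K_{11}<K_{12}<K_{22}$, the only solution of (3) is $(n_{2,1},n_{2,2})=(0,1/K_{12})$. Thus $\nu$ is non-peculiar and $C^\star_\omega(1_{\mathcal B},\nu)=0.1/K_{12}<1.41$.

By (9), almost surely $N_{2,b}(t)=O(\log t)$, so $N_{1,b}(t)\sim t/2$. If $(2,b)$ is a leader at a large time, it has the smaller index at the next arrival of $b$ and is pulled. This cannot happen infinitely often, for then $\hat\mu_{2,b}\to\mu_{2,b}<\mu_{1,b}$. Hence arm 1 is eventually the only leader of each user.

From then on, only arm 2 is written in the registers, and each older entry is used at most once. So eventually each user always receives an arm of minimal index.

We have $I_{1,b}(t)=\log t+O(1)$ and
$$I_{2,b}(t)=K_{b1}N_{2,1}(t)+K_{b2}N_{2,2}(t)+o(\log t).$$
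Indeed, a bounded count contributes $O(1)$, and the coefficient of an unbounded count converges. A late pull of $(2,2)$ requires $I_{2,2}\le I_{1,2}$. For large $T$, the couple $(1,1)$ is pulled at some time in $[T/2,T)$, which requires $I_{2,1}\ge I_{1,1}$. Therefore
$$K_{22}N_{2,2}(T)\le(1+o(1))\log T,\qquad K_{11}N_{2,1}(T)+K_{12}N_{2,2}(T)\ge(1-o(1))\log T .$$
It follows that, almost surely,
$$\liminf_{T\to\infty}\frac{N_{2,1}(T)+N_{2,2}(T)}{\log T}\ge\frac1{K_{11}}-\Big(\frac{K_{12}}{K_{11}}-1\Big)\frac1{K_{22}}>18.4 .$$
Fatou's lemma gives the claim. ∎

### E.2 IMED-GS\* is not consistent on the frontier

Take $\omega_{1,2}=1/4$, $\mu_{1,1}=\mu_{2,1}=\mu_{1,2}=3/4$ and $\mu_{2,2}=1/2$. We exhibit an event on which the strategy keeps pulling the sub-optimal couple $(2,2)$ in order to resolve the tie of user 1.

Let $n$ be large, and put $k=n^6$, $T=n^{110}$ and $\delta=L/\sqrt k$, with a constant $L$ chosen below. Write $d_x^j=\hat\mu_x^j-\mu_x$. Let $\Omega$ be the intersection of the following events.

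- (E1) For every $j\geq1$, either $|d^j_{1,1}|<\delta$ or $6j(d^j_{1,1})^2+\log j<\log k$.
- (E2) $\hat\mu^j_{1,2}\ge1/2$ for all $j\ge1$, and $\hat\mu^j_{1,2}\le7/8$ for all $j\ge k$.
- (E3) $-2\delta\le d^k_{2,1}\le-\delta$.
- (E4) $\hat\mu^j_{2,2}<1/2$, and hence $\hat\mu^j_{2,2}\le1/2-1/(2n)$, for $1\le j\le n$.
- (E5) $j(d^j_{2,b})^2\le4\log n$ for $1\le j\le k$ and $b=1,2$.

*Probability of $\Omega$.* We use Hoeffding's (1963) maximal inequality, $\mathbb P(\max_{j\le m}|jd^j_x|\ge y)\le2e^{-2y^2/m}$. If (E1) fails at some $j\in(2^{i-1}k,2^ik]$ with $i\in\mathbb Z$, then
$$j(d_{1,1}^j)^2\ge u_i:=\max\{2^{i-1}L^2,\ -i\log(2)/6\}.$$
This happens with probability at most $2e^{-u_i}$. By dominated convergence we can fix $L$, independent of $n$, such that $\sum_{i\in\mathbb Z}2e^{-u_i}\le1/2$.

The probability of (E2) tends to $2/3$, by gambler's ruin and the law of large numbers. That of (E3) has a positive limit, by the central limit theorem. Event (E4) asks a simple random walk to stay negative for $n$ steps, which has probability of order $n^{-1/2}$ (Feller, 1968, Chapter III). These four events are independent, and (E5) fails with probability at most $4kn^{-8}=4n^{-2}$. Thus $\mathbb P(\Omega)\ge\kappa n^{-1/2}$ for some $\kappa>0$ and all large $n$.

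We claim that $N_{2,2}(T)>n$ on $\Omega$, and assume the contrary. We use the bound $\mathrm{kl}(p|q)\le(p-q)^2/(q(1-q))\le6(p-q)^2$, valid for $q\in[0.22,0.78]$.

*Step 1: $N_{2,1}(T)\le k$.* Suppose that $(2,1)$ is pulled at a time $t<T$ with $N_{2,1}(t)=k$. By (6), $M(t)\ge\log k$, so every leader has at least $k$ pulls.

If $(2,1)$ were a leader, (E3) would give $\hat\mu_{1,1}\le\hat\mu^\star_1\le3/4-\delta$, and (E2) would give $2\notin\hat{\mathcal B}_{1,1}$. Then $I_{1,1}<\log k$, by (E1) if $N_{1,1}>0$ and trivially otherwise. This is impossible.

The only leaders are therefore $(1,1)$ and $(1,2)$. By (E1) and (E2), $|\hat\mu_1^\star-3/4|<\delta$ and $\hat\mu_2^\star\le7/8$. In particular $1\notin\hat{\mathcal B}_{2,2}$. Also $N_{2,2}>0$, since otherwise $I_{2,2}=0$. As $N_{2,2}<N_{2,1}$, the round is not forced, so it is a tracking round and (8) applies.

In the empirical program, $n_{2,1}$ enters only the constraint of $(2,1)$. Write $\hat K_{11},\hat K_{12}$ for the coefficients of that constraint. By (E3), (E4) and Pinsker's inequality, for large $n$,
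$$\frac{\hat K_{11}}{\hat\Delta_{2,1}}\le6\hat\Delta_{2,1}\le18\delta<2\Big(\frac1{2n}-\delta\Big)^2\le\frac{\hat K_{12}}{\hat\Delta_{2,2}} .$$
It is strictly cheaper to meet the constraint with $n_{2,2}$, so $n^{\mathrm{opt}}_{2,1}=0$. Then (8) gives $k\le0$, a contradiction.

*Step 2: the smallest index stays small.* Let $t<T$ and suppose that $M(t)>\log k$. By Step 1, $(1,1)$ is the only leader of user 1, and $|\hat\mu_1^\star-3/4|<\delta$ by (E1). Both counts of arm 2 are at most $k$, so (E5) gives, for large $n$,
$$I_{2,1}\le\sum_{b=1}^2\Big(6N_{2,b}\big(|\hat\mu_{2,b}-\mu_{2,b}|+\delta\big)^2+\log k\Big)\le108\log n+24L^2\le109\log n .$$
Hence $M(t)\le109\log n$ for all $t<T$. By (6), $T\le4(n^{109}+1)$, which is false for large $n$. This proves the claim.

It follows that $\mathbb E[N_{2,2}(T)]\ge\kappa\sqrt n=\kappa T^{1/220}$ for infinitely many $T$. Since $N_2(T)\le T$, Definition 2 fails with $\alpha=1/220$. ∎
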